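# Approximate Determinization of Probabilistic Finite Automata: Optimal Exponents for the Kullback-Leibler Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many states a deterministic probabilistic finite automaton needs, in the worst case, to approximate an $n$-state probabilistic finite automaton within Kullback-Leibler distance $\varepsilon$ per symbol. For $n\ge3$ and unrestricted alphabets the answer is $\varepsilon^{-(n-1)/2}$, up to a factor $2^{O(n)}\log^3(1/\varepsilon)$. For $n=2$ it is $\Theta(1/\varepsilon)$. No mixing or positivity assumption is made, and the exponents of $1/\varepsilon$ are the same over a binary alphabet. We also determine the answer up to a polynomial as a joint function of $n$, $\varepsilon$ and the alphabet size, for alphabets of at least two symbols and $\varepsilon$ below an absolute constant.

## 1 Introduction

Probabilistic finite automata (PFAs) are used in speech and language processing wherever input must be scored quickly. Deterministic PFAs are especially attractive, since they need one table look-up per symbol. For automata without probabilities, the price of determinism is well understood: $2^n$ states are sufficient, and sometimes necessary. A PFA, on the other hand, may have no deterministic equivalent at all (Mohri, 1997).

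Nederhof and Satta (2004) therefore proposed to look for a deterministic PFA that is close to the given model in Kullback-Leibler (KL) distance, and showed how candidates can be compared through their cross-entropy. Later work computes the distance for unambiguous automata (Cortes et al., 2008) and optimizes the probabilities on a given automaton (Suresh et al., 2021). These methods start from a candidate. They do not tell us how good an approximation of a given size can be, or what its states should be.

Two general constructions are available. The first remembers a window of recent symbols. Sharan et al. (2018) show that, for a hidden Markov model with $n$ states, a window of about $(\log n)/\varepsilon$ symbols loses at most $\varepsilon$ per symbol. The resulting automaton is exponential in $1/\varepsilon$. The second, whose idea goes back to (Rabin, 1963), rounds the conditional distribution of the current state to a grid. This takes on the order of $\varepsilon^{-(n-1)}$ states.

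The KL distance is locally quadratic, so one may hope that a grid of mesh $\sqrt\varepsilon$ is enough. Scaling laws of this kind, for partitions of the exact state distribution, are studied by Marzen and Crutchfield (2017). An automaton, however, has access only to its own rounded distribution, and its errors accumulate. The analyses of (Boyen and Koller, 1998; Travers, 2014) control the effect of discarded information by assuming that the source forgets its past, and their constants depend on how fast it does so.

We show that the smaller size can be attained for every PFA. For $n\ge3$ and $\varepsilon\le1/2$, a distance of $\varepsilon$ per symbol can always be achieved with
$$(C/\varepsilon)^{(n-1)/2}\log^3(1/\varepsilon)$$
states, where $C$ is an absolute constant. Over unrestricted alphabets this is optimal apart from the value of $C$ and the logarithms. It is roughly the square root of the size needed for a guarantee on each separate string. The exponent is optimal over two symbols as well. The case $n=2$ is an exception, with exponent $1$ rather than $1/2$.

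When $n$ is large, the alphabet size $\sigma$ also matters. For $n,\sigma\ge2$ and $\varepsilon$ below an absolute constant, we show that the worst-case number of states is
$$\binom{n+m}{n}^{\Theta(1)},\qquad m=\lceil\min(n,\log\sigma)/\varepsilon\rceil .$$

The main construction first rounds at random, and then replaces the random choices by choices that depend on the input. Using input as a source of randomness is familiar from finite-memory estimation for independent coin tosses (Leighton and Rivest, 1986). Here the input is correlated with the hidden state, and it may be almost predictable for a very long time. We remove the correlation by linear algebra. We then show that waiting $T$ symbols is necessary only if two coordinates of the grid can each be made coarser by a factor $\sqrt T$, so that the waiting costs nothing overall.

Section 2 fixes notation. Section 3 bounds the KL distance in terms of rounding errors. Section 4 identifies the waiting time, Section 5 describes the random rounding, and Section 6 makes it deterministic. Lower bounds are derived in Section 7. The theorems are assembled in Section 8, and Section 9 concludes.

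## 2 Preliminaries

Let $\Sigma$ be a finite alphabet, $\lambda$ the empty string, and $\#\notin\Sigma$ an end marker. A *PFA* with states $1,\dots,n$ consists of an initial state $\iota$, non-negative real $n\times n$ matrices $M_a$ for $a\in\Sigma$, and a non-negative column vector $f$, such that
$$\sum_a M_a\mathbf 1+f=\mathbf 1 .$$
In state $x$ it emits $a$ and moves to $y$ with probability $M_a(x,y)$, or emits $\#$ and stops with probability $f(x)$. The final state entered by $\#$ is not counted. We assume that stopping is possible from every state. A PFA is *deterministic* if each row of each $M_a$ has at most one non-zero entry.

For $u=a_1\cdots a_t$ we write $M_u=M_{a_1}\cdots M_{a_t}$. The probability that the output from state $x$ begins with $u$ is $P_x(u)=(M_u\mathbf 1)(x)$. The PFA defines the distribution $p(w)=(M_wf)(\iota)$ on $\Sigma^*$, with finite expected length
$$L=\sum_w p(w)(|w|+1).$$

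Non-negative transition weights with finite positive total string weight $Z$ can always be normalized to a PFA. One removes useless states and rescales by the total weight of the continuations from each state. This divides each string weight by $Z$ and preserves determinism.

Throughout, $p$ is the distribution of the source and $q$ is that of a deterministic approximation. Logarithms are natural unless indicated otherwise. The KL distance is
$$D=\sum_w p(w)\log\frac{p(w)}{q(w)} .$$
We define $K(n,\sigma,\varepsilon)$ as the least $k$ such that every PFA with at most $n$ states, over at most $\sigma$ symbols, has a deterministic approximation with at most $k$ states and
$$D\le\varepsilon L .$$
We write $\sigma=\infty$ if all finite alphabets are allowed. Normalization by length cannot be dropped, as Section 7.2 will show. We assume $n\ge2$ and $0<\varepsilon\le1/2$. By adding unreachable states, we may take the source to have exactly $n$ states.

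The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. We use standard properties of entropy and mutual information (Cover and Thomas, 2006), together with
$$D\ge\tfrac12\|p-q\|_1^2,\qquad D\ge\sum_w\Big(\sqrt{p(w)}-\sqrt{q(w)}\Big)^2. \tag{1}$$
We also use Hoeffding's lemma: if $\xi$ takes values in an interval of length $\delta$, then $\mathbb E e^\xi\le e^{\mathbb E\xi+\delta^2/8}$.

## 3 Rounding of state distributions

All our approximations read a block of input, update a distribution on the states of the source by Bayes' rule, and then replace that distribution by one from a finite set.

Let $W\subseteq\Sigma^*$ be finite, non-empty and prefix-closed. The strings in $W\Sigma\setminus W$ are called *blocks*. Each string has a unique factorization $w=u_1\cdots u_rz$ into blocks $u_j$ and a remainder $z\in W$.

A *scheme* consists of a finite set of nodes, an initial node, and a successor for each node and block. Each node is labelled by a strictly positive probability row vector in $\mathbb R^n$. As an exception, an initial node that is never re-entered may be labelled by the unit vector at $\iota$.

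A scheme defines a deterministic PFA. Its states are pairs of a node, with label $h$ say, and a string $z\in W$ with $hM_z\ne0$. In such a state, $a$ and $\#$ have probabilities
$$\frac{hM_{za}\mathbf 1}{hM_z\mathbf 1}\qquad\text{and}\qquad\frac{hM_zf}{hM_z\mathbf 1}.$$
Reading $a$ replaces $z$ by $za$ if $za\in W$. Otherwise the automaton moves to the successor node for the block $za$, and resets $z$ to $\lambda$. Since successors have positive labels, stopping is possible from every state. The number of states is at most $|W|$ times the number of nodes.

Fix $w=u_1\cdots u_rz$ with $p(w)>0$, and let $h_0,\dots,h_r$ be the labels visited. The distribution just before the $j$-th replacement is
$$b_j=\frac{h_{j-1}M_{u_j}}{h_{j-1}M_{u_j}\mathbf 1},$$
and we have $q(w)=(h_rM_zf)\prod_{j=1}^r(h_{j-1}M_{u_j}\mathbf 1)$. For a sequence $x=(x_0,\dots,x_r)$ of source states, put
$$\mu(x)=(M_zf)(x_r)\prod_{j=1}^rM_{u_j}(x_{j-1},x_j),\qquad
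\hat q(x)=h_0(x_0)\,\mu(x)\prod_{j=1}^r\frac{h_j(x_j)}{b_j(x_j)} .$$
We set $\hat q(x)=0$ if $h_0(x_0)\mu(x)=0$. In all other cases the denominators are positive. Summing over $x_0$, then over $x_1$, and so on, gives
$$\sum_x\hat q(x)\le q(w),\qquad\text{while}\qquad\sum_{x:\,x_0=\iota}\mu(x)=p(w). \tag{2}$$
Let $X_j$ be the state of the source after $j$ blocks, with $X_0=\iota$. Applying the log-sum inequality to (2) and summing over $w$, we obtain
$$D\le\log\frac1{h_0(\iota)}+\mathbb E\sum_{j=1}^r\log\frac{b_j(X_j)}{h_j(X_j)} . \tag{3}$$
We call the $j$-th summand the *cost* of block $j$. Costs may be negative.

As a first application, fix an integer $m\ge1$. Start from the unit vector at $\iota$, and always replace $b$ by the probability vector $h$ proportional to $(\lfloor mb(i)\rfloor+1)_i$. Then
$$h\ge b/(1+n/m),$$
and at most $\binom{n+m}{n}$ vectors $h$ occur. Let $W$ consist of the strings shorter than $t=\lceil\log(1+n/m)/\varepsilon\rceil$. Each block has length $t$ and cost at most $\varepsilon t$, so $D\le\varepsilon L$.

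For $\sigma\ge2$, choose $m=\lceil\min(n,\log\sigma)/\varepsilon\rceil$. If $\log\sigma>n$, then $t=1$ and $|W|=1$. Otherwise
$$|W|\le2\sigma^{t-1}\le2(1+n/m)^m\le2\binom{n+m}{n}.$$
In both cases,
$$K(n,\sigma,\varepsilon)\le4\binom{n+m}{n}^2 . \tag{4}$$

For any alphabet we may instead choose $m=\lceil n/\varepsilon\rceil$, so that $t=1$. The sum $\sum_i\lfloor mb(i)\rfloor$ lies in $(m-n,m]$, so at most $n\binom{m+n-1}{n-1}$ vectors occur. By (2), this gives an automaton with
$$\text{at most }(C/\varepsilon)^{n-1}\text{ states and }q(w)\ge e^{-\varepsilon|w|}p(w)\text{ for all }w. \tag{5}$$

## 4 Predictable strings

In this and the next two sections, $n\ge3$ and $1/\varepsilon$ is an integer. We first choose blocks that are adapted to the source.

For a non-negative matrix $M$ with row sums at most 1, define
$$\kappa(M)=\max_{x<y}\sum_{i<j}\big|M(x,i)M(y,j)-M(x,j)M(y,i)\big| .$$
This is the maximum absolute row sum of the matrix of $2\times2$ minors. The Cauchy–Binet formula therefore gives $\kappa(MM')\le\kappa(M)\kappa(M')$. The sum belonging to $x,y$ is at most the product of the sums of rows $x$ and $y$. Hence $\kappa(M)\le1$, and
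$$\kappa(M_u)>\tfrac12\ \text{ implies }\ P_x(u)>\tfrac12\text{ for at least two states }x. \tag{6}$$

We take
$$W=\{u:\ |u|<1/\varepsilon,\ \kappa(M_u)>\tfrac12\}.$$
This set contains $\lambda$, and it is prefix-closed by submultiplicativity. Every block $u$ satisfies
$$\kappa(M_u)\le\tfrac12\qquad\text{or}\qquad|u|=1/\varepsilon. \tag{7}$$

Let $v$ be a longest string in $W$, and put $T=|v|+1\le1/\varepsilon$. For a given state $x$ and a given length, at most one string $u$ has $P_x(u)>1/2$. Thus (6) implies
$$|W|\le nT. \tag{8}$$

By (6), we may number the states so that $P_1(v),P_2(v)>1/2$. Put $\tau(1)=\tau(2)=T$, and $\tau(i)=1$ for $i\ge3$.

Consider the piece of output that follows a block boundary. It is either the next block or the final piece $z\#$. It has at least one symbol, and it has at least $T$ symbols if the output continues with $v$. Its expected length from state $i$ is therefore at least $\tau(i)/2$. Summing over all pieces gives
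$$\mathbb E\sum_{j=0}^r\tau(X_j)\le2L. \tag{9}$$
We can thus afford a cost of order $\varepsilon T$ whenever a block ends in state 1 or 2.

## 5 Random rounding

We now construct a small set $G$ of probability vectors, and a way of rounding any probability vector $b$ to a random element of $G$.

First replace $b$ by $b'(i)=(b(i)+\varepsilon/n)/(1+\varepsilon)$. Then $b\le e^\varepsilon b'$ and $b'(i)\ge\varepsilon/(2n)$. With $d=n-2$, write
$$b'=\frac{(y_1,y_2,\beta_1,\dots,\beta_d)}{1+y_1+y_2},$$
where $\beta$ is a probability vector and $y_1,y_2\in[\varepsilon/(2n),\,2n/\varepsilon]$.

We round $\beta$ on a square-root scale. This is a concrete version of the quadratic gain in the approximation of convex bodies by polytopes (Dudley, 1974). Put $N=d/\varepsilon$, $v_i=1+N\beta_i$ and $k_i=\lfloor\sqrt{v_i}\rfloor\ge1$. Choose $z_i\in\{k_i,k_i+1\}$ at random so that $\mathbb E\log z_i^2=\log v_i$.

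The variable $\log z_i^2$ lies in an interval of length at most $2/k_i$, and $v_i\le4k_i^2$. Hoeffding's lemma gives
$$\mathbb Ez_i^2\le v_ie^{1/(2k_i^2)}\le v_i(1+k_i^{-2})\le v_i+4 .$$
Let $\tilde\beta_i=z_i^2/\sum_jz_j^2$. By Jensen's inequality,
$$\mathbb E\log\frac{\beta_i}{\tilde\beta_i}\le\log\frac{\beta_i}{v_i}+\log(N+5d)\le5\varepsilon. \tag{10}$$
Moreover $\sum_jz_j^2\le4(N+d)\le8N$, so $\tilde\beta_i\ge\varepsilon/(8n)$.

To count the possible vectors $z$, place a unit cube around each. These cubes have disjoint interiors and lie within distance $2\sqrt d$ of the sphere of radius $\sqrt{N+d}$. This shell has outer radius at most $4\sqrt{d/\varepsilon}$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$. The number of vectors is therefore at most
$$(2\pi e/d)^{d/2}\cdot d\,\big(4\sqrt{d/\varepsilon}\big)^{d-1}\cdot4\sqrt d\ \le\ C^n\varepsilon^{-(n-3)/2}.$$

The first two coordinates are rounded more coarsely. Put $\delta=\sqrt{\varepsilon T}\le1$. Round $y_j$ to one of the two neighbouring integer powers of $e^\delta$, in such a way that $\mathbb E\tilde y_j=y_j$. Each $\tilde y_j$ ranges over at most $C\log(n/\varepsilon)/\delta$ values. Hoeffding's lemma and Jensen's inequality give
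$$\mathbb E\log\frac{y_j}{\tilde y_j}\le\frac{\varepsilon T}8,\qquad
\mathbb E\log\frac{1+\tilde y_1+\tilde y_2}{1+y_1+y_2}\le0. \tag{11}$$
The second inequality ensures that the coarse rounding is not charged to the other states.

The result of the rounding is $g=(\tilde y_1,\tilde y_2,\tilde\beta)/(1+\tilde y_1+\tilde y_2)$. Its numerators are at least $\varepsilon/(8n)$, and its denominator is at most $12n/\varepsilon$. Let $G$ be the set of all possible results. Combining (10) and (11) with $b\le e^\varepsilon b'$ proves the following.

**Lemma 1.** *All entries of vectors in $G$ are at least $e^{-\Gamma}$, where $\Gamma=\log(100n^2/\varepsilon^2)$, and*
$$|G|\le C^n\varepsilon^{-(n-1)/2}\,\frac{\log^2(n/\varepsilon)}{T}. \tag{12}$$
*For every probability vector $b$ there is a distribution $\pi$ on $G$ such that*
$$\mathbb E_{g\sim\pi}\log\frac{b(i)}{g(i)}\le6\varepsilon\tau(i)\qquad\text{whenever }b(i)>0. \tag{13}$$

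The factor $1/T$ in (12) will cancel the factor $T$ in (8).

## 6 Elimination of randomness

For each element of $G$ we build a tree whose root is labelled by that element. The successor of a node is either one of its children or the root of some tree. Together the trees form a scheme. They are narrow in the same way as the sampling trees of (Knuth and Yao, 1976): at each depth, only a few decisions remain open.

Choose an integer $\ell=O(\log(n/\varepsilon))$ such that
$$\ell\ge\Gamma,\qquad n\Gamma\sqrt{2^{1-\ell}}\le\varepsilon. \tag{14}$$
Fix a root. We identify a node of its tree with the sequence $\omega$ of blocks that leads to it, and write $h_\omega$ for its label. Blocks $u$ with $M_u=0$ never occur and are ignored.

### 6.1 One level of a tree

Suppose that the nodes at depth $j-1$ have been constructed, where $1\le j\le2\ell$. For each such node $\omega$ and each block $u$, let $b_{\omega u}$ be the normalization of $h_\omega M_u$. Let $\pi_{\omega u}$ be the distribution that Lemma 1 provides for this vector. Regarding $\log g$ as a column vector, consider
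$$\sum_{\omega,u}M_{\omega u}\ \mathbb E_{g\sim\pi_{\omega u}}\log g\ \in\ \mathbb R^n. \tag{15}$$

Call $\omega u$ *open* if $\pi_{\omega u}$ is not a point mass. We can change the distributions, preserving (15), until at most $n$ sequences are open. This is the argument of the Shapley–Folkman lemma (Starr, 1969). If $n+1$ sequences are open, select two support points for each. Moving mass between the selected points gives $n+1$ directions, and some non-zero combination of them leaves (15) unchanged. Follow that combination until one of the masses becomes zero. The total size of the supports decreases, so the procedure terminates.

Write $\pi'_{\omega u}$ for the resulting distributions, and put $V_{\omega u}=\mathbb E_{g\sim\pi'_{\omega u}}\log g$. By (13) and the preservation of (15), every state $x$ satisfies
$$\sum_{\omega,u,i}M_{\omega u}(x,i)\big(\log b_{\omega u}(i)-V_{\omega u}(i)\big)
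\le6\varepsilon\sum_{\omega,u,i}M_{\omega u}(x,i)\,\tau(i). \tag{16}$$
Terms with $M_{\omega u}(x,i)=0$ are omitted. In all other terms $b_{\omega u}(i)>0$, since $h_\omega$ is positive.

If $\pi'_{\omega u}$ is concentrated on $g$, the successor of $\omega$ under $u$ is the root labelled $g$. If $\omega u$ is open and $j<2\ell$, we create a child $\omega u$, labelled by the normalization of $\exp V_{\omega u}$. By Jensen's inequality the entries of $\exp V_{\omega u}$ sum to at most 1. In both cases, therefore, the label $h$ of the successor satisfies $\log h\ge V_{\omega u}$.

### 6.2 The last level

At depth $2\ell$ there remain at most $n$ open sequences. Let $\omega$ be one of them. Put $M=M_\omega$ and $P_x=P_x(\omega)$, and let $y$ maximize $P_y$.

For $g$ drawn from $\pi'_\omega$, the vector $\zeta=V_\omega-\log g$ has mean zero. We can therefore choose $g$ with $(M\zeta)(y)\le0$, and we make the root labelled $g$ the successor. Using $\log g$ in place of $V_\omega$ adds $(M\zeta)(x)$ to the left side of (16). We bound this excess, using $|\zeta(i)|\le\Gamma$. By (7), one of two cases applies.

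In the first case, at least $\ell$ blocks of $\omega$ have length $1/\varepsilon$. Then $\omega$ has $|\omega|\ge\Gamma/\varepsilon$ symbols, and
$$(M\zeta)(x)\le\Gamma P_x\le\varepsilon|\omega|P_x. \tag{17}$$

In the second case, at least $\ell$ blocks have $\kappa\le1/2$, so $\kappa(M)\le2^{-\ell}$. We may assume $M\ne0$. Then
$$P_y\,(M\zeta)(x)-P_x\,(M\zeta)(y)=\sum_{i,j}\big(M(x,i)M(y,j)-M(x,j)M(y,i)\big)\zeta(i)\le2\Gamma\kappa(M).$$
Thus $(M\zeta)(x)$ is at most $2\Gamma\kappa(M)/P_y$. It is also at most $\Gamma P_y$, and hence at most the geometric mean of these two bounds. By (14),
$$(M\zeta)(x)\le\Gamma\sqrt{2\kappa(M)}\le\varepsilon/n. \tag{18}$$

### 6.3 Total cost

Divide a run into *epochs*. An epoch starts at a root, and ends at the next visit to a root or with $\#$.

Condition on the past and on the state $x$ of the source at the start of an epoch. Then $M_{\omega u}(x,i)$ is exactly the probability that the epoch reaches node $\omega$, reads block $u$, and leaves the source in state $i$. We sum (16) over all depths and add (17) and (18). This shows that the expected cost of the epoch is at most
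$$6\varepsilon\,\mathbb E\sum_{\text{blocks }j\text{ of the epoch}}\tau(X_j)\ +\ \varepsilon\,\mathbb E[\text{length of the epoch}]\ +\ \varepsilon .$$
The bound holds for every $x$, so it is unaffected by any correlation between the root and the state of the source.

For the initial root, apply (13) to the unit vector at $\iota$. This yields some $g\in G$ with $\log(1/g(\iota))\le6\varepsilon\tau(\iota)$.

Every epoch contains at least one symbol, counting $\#$. Costs take finitely many values and $L$ is finite, so we may sum over the epochs. By (3) and (9),
$$D\le6\varepsilon\,\mathbb E\sum_{j=0}^r\tau(X_j)+2\varepsilon L\le14\varepsilon L .$$

Each tree has at most $2\ell n$ nodes. By (8) and (12), the number of states is at most
$$|G|\cdot2\ell n\cdot nT\le C^n\varepsilon^{-(n-1)/2}\log^3(n/\varepsilon).$$
For arbitrary $\varepsilon\le1/2$, we run the construction with $1/\lceil14/\varepsilon\rceil$ in place of $\varepsilon$. We conclude that
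$$K(n,\infty,\varepsilon)\le(C/\varepsilon)^{(n-1)/2}\log^3(1/\varepsilon)\qquad(n\ge3). \tag{19}$$

## 7 Lower bounds

Consider a deterministic PFA with $k$ states, and let $s(u)$ be its state after reading $u$. Its probabilities factorize as
$$q(uv)=\alpha(u)\,\beta_{s(u)}(v). \tag{20}$$
If $u$ cannot be read, we take $\alpha(u)=0$ and choose $s(u)$ arbitrarily. We may assume throughout that $D$ is finite.

### 7.1 Large alphabets

Let $\Delta$ be the simplex of probability vectors in $\mathbb R^n$. Let $\Theta\subseteq\Delta$ be a maximal set with pairwise $\ell_1$-distances at least $2\delta$, and put $N=|\Theta|$. The sets $\theta+\delta(\Delta-\Delta)$, $\theta\in\Theta$, cover $\Delta$. The difference body of a $d$-dimensional convex body has at most $4^d$ times its volume (Rogers and Shephard, 1957). Hence $N\ge(4\delta)^{-(n-1)}$.

In state $x$, the source stops with probability $1/2$. Otherwise it chooses $\theta\in\Theta$ uniformly, emits the symbol $(x,\theta)$, and draws its next state from $\theta$. Here $L=2$.

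Consider the event that the first symbol is $(\iota,\theta)$ and the second has first component $x$. Under $p$ it has probability $\theta(x)/(4N)$. Under $q$ its probability has the form $t_\theta\rho(x)/(4N)$, where $t_\theta\ge0$ and $\rho$ is a probability vector that depends only on the state reached after the first symbol.

Since $|1-t_\theta|\le\|\theta-t_\theta\rho\|_1$, we have $\|\theta-t_\theta\rho\|_1\ge\frac12\|\theta-\rho\|_1$. Each of the $k$ vectors $\rho$ is at distance less than $\delta$ from at most one $\theta$. It follows that
$$k\le\tfrac12(4\delta)^{-(n-1)}\quad\text{implies}\quad\|p-q\|_1\ge\delta/16. \tag{21}$$
For $\delta=33\sqrt\varepsilon$, inequality (1) then gives $D>2\varepsilon$. Therefore
$$K(n,\infty,\varepsilon)\ge(c/\varepsilon)^{(n-1)/2}. \tag{22}$$

### 7.2 Two states

Fix an integer $N\ge2$ and put $\eta=1/N$. Each of two states has a loop labelled $a$ with probability $1-\eta$. With the remaining probability, the initial state emits $a$ and moves to the second state, and the second state stops. Then $L=2N$ and
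$$p_j=p(a^j)=j\eta^2(1-\eta)^{j-1}.$$
In particular, $p_j\ge4^{-6}/N$ for $N\le j<6N$.

If $k\le N$, the deterministic automaton is on a cycle after $N$ symbols. Let $t\in[N,2N)$ be a multiple of the length of this cycle, and write $q_j=q(a^j)$. For $N\le j<2N$,
$$q_jq_{j+2t}=q_{j+t}^2,\qquad\text{whereas}\qquad
\frac{p_jp_{j+2t}}{p_{j+t}^2}=1-\frac{t^2}{(j+t)^2}\le\frac89 .$$
Hence at one of the indices $j,j+t,j+2t$, the ratio of $q$ to $p$ lies outside $[0.98,1.02]$. These $N$ triples are disjoint, so (1) gives $D\ge c$. As $L=2N$, we obtain
$$K(2,1,\varepsilon)\ge c/\varepsilon. \tag{23}$$

### 7.3 Two symbols and a fixed number of states

Let $n\ge3$, $d=n-1$ and $\theta=2^{-1/d}$. Constants with subscript $n$ may depend on $n$.

We define stochastic matrices $S_0$ and $S_1$. With probability $\theta$, both apply the cycle $1\to2\to\cdots\to d\to1$ and fix state $n$. With probability $1-\theta$, the matrix $S_1$ jumps to state 1 and $S_0$ jumps to state $n$.

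Let $y(u)$ consist of the first $d$ entries of row $n$ of $S_u$. For $u=a_{td-1}\cdots a_1a_0$,
$$y_{i+1}(u)=(1-\theta)\theta^i\sum_{j=0}^{t-1}a_{i+jd}\,2^{-j}\qquad(0\le i<d).$$
Thus for uniform $u$ of length $td$, the vector $y(u)$ is uniform on a product grid with $2^t$ points per coordinate and spacing at least $c_n2^{-t}$.

Put $\varphi(w)=1+y_1(w)$. Given a small $\delta>0$, put $t_0=\lceil\log_2(1/\delta)\rceil$, $\eta=1/(2t_0d)$ and $\gamma=(1-\eta)/2$. By normalization,
$$p(w)=\gamma^{|w|}\varphi(w)/Z$$
is the distribution of a PFA with $n$ states. Since $1\le\varphi\le2$, we have $1/\eta\le Z\le2/\eta$ and $L\le2/\eta$.

Let $\psi(u)$ be the vector with entries $\psi_v=\sqrt{\varphi(uv)}$, for $v\in\{1,0,0^2,\dots,0^d\}$. We have
$$\varphi(u0^j)=1+\theta^jy_{d+1-j}(u),\qquad\varphi(u1)-\varphi(u0)=1-\theta,$$
and consequently
$$y_{d+1-j}(u)=\theta^{-j}\left(\frac{(1-\theta)\,\psi_{0^j}^2}{\psi_1^2-\psi_0^2}-1\right).$$
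The right side is invariant under scaling of $\psi$. It is also Lipschitz on a neighbourhood, depending only on $n$, of the possible vectors $\psi(u)$. So the strings $u$ for which $\psi(u)$ is within $\delta$ of a given line through the origin have their vectors $y(u)$ in a ball of radius $C_n\delta$. For $t\ge t_0$, they form a fraction at most $C_n'\delta^d$ of the strings of length $td$.

By (20), the vector $\big(\sqrt{Zq(uv)/\gamma^{|uv|}}\big)_v$ lies on one of $k$ fixed lines through the origin. If $k\le\delta^{-d}/(2C_n')$, it is at distance at least $\delta$ from $\psi(u)$ for at least half of these strings. All strings $uv$ under consideration are distinct, so (1) yields
$$D\ge\sum_{t\ge t_0}\frac{2^{td}}2\cdot\frac{\gamma^{td+d}}Z\,\delta^2\ge\frac{\delta^2}{8d\,4^d}.$$
Since $L\le4t_0d$, taking $\delta$ to be a large enough multiple of $\sqrt{\varepsilon\log(1/\varepsilon)}$ gives $D>\varepsilon L$. Hence
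$$K(n,2,\varepsilon)\ge c_n\big(\varepsilon\log(1/\varepsilon)\big)^{-(n-1)/2}. \tag{24}$$
The argument applies to sufficiently small $\varepsilon$. The remaining values are covered by decreasing $c_n$.

### 7.4 Many states

Finally we derive a bound that is uniform in all parameters. The argument follows that for random access codes (Ambainis et al., 2002).

Cut a random string as $w=UV$, at a position determined by $|w|$, and put $S=s(U)$. By (20), under $q$ the two parts are independent given $S$ and $|w|$. The chain rule therefore gives
$$D\ge I\big(U;V\mid S,|w|\big), \tag{25}$$
where the mutual information is computed under $p$. We apply this to two binary sources.

*Copying.* Fix integers $r,t\ge1$. The source chooses $j\in\{1,\dots,r\}$ uniformly and emits $r+j$ groups of $t$ bits. All groups are independent and uniform, except that the last is a copy of group $j$. The source counts down to group $j$, and then stores that group during the last $(r+1)t$ positions. Thus $3rt2^t\le3r4^t$ states suffice. Also $r\le L\le3rt$.

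Let $U$ consist of the first $r$ groups $B_1,\dots,B_r$. The length determines $j$, and given $j$ the group $B_j$ is a function both of $U$ and of $V$. By (25),
$$D\ge\frac1r\sum_jH(B_j\mid S)\ge t\log2-\frac{\log k}r .$$
Hence
$$k\le2^{rt/2}\quad\text{implies}\quad D>L/(9r). \tag{26}$$

*Sampling.* Fix integers $r\ge1$ and $t\ge2$. The source chooses $j\in\{1,\dots,r\}$ uniformly and emits $j-1$ uniform bits. It then emits rounds of $r$ uniform bits each. It keeps one stored bit, initially 0, which it overwrites with the first bit of each round with probability $1/2$. After each round, with probability $1/t$, it emits the stored bit and stops. This takes at most $3r+2\le5r$ states, and $r\le L\le3rt$.

The length determines $j$ and the number $R$ of rounds, and $\Pr(R\ge t)\ge1/e$. Fix $R\ge t$, and let $U$ be the first $Rr$ bits. Given $U$ and $j$, the last bit equals 1 with some probability $Y_j=Y_j(U)$. The variables $Y_1,\dots,Y_r$ are independent and uniform on the multiples of $2^{-R}$ in $[0,1)$. In particular, $\sum_jI(Y_j;S)\le\log k$.

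Adding independent uniform noise from $[0,2^{-R})$ makes $Y_j$ uniform on $[0,1)$. Since the Gaussian maximizes entropy for a given variance,
$$\mathbb E\operatorname{Var}(Y_j\mid S)+\frac{4^{-R}}{12}\ge\frac{e^{-2I(Y_j;S)}}{2\pi e}.$$
If $k\le2^{rt/2}$, convexity shows that the average of $\mathbb E\operatorname{Var}(Y_j\mid S)$ over $j$ is at least $2^{-t}/30$. By Pinsker's inequality, the information between $U$ and the last bit, given $S$ and $j$, is at least $2\,\mathbb E\operatorname{Var}(Y_j\mid S)$. Hence (25) gives
$$k\le2^{rt/2}\quad\text{implies}\quad D>2^{-t}/41. \tag{27}$$

*Choice of parameters.* For positive $n,m$, put $a=\min(n,m)$ and
$$\Phi(n,m)=a\log\big(1+\max(n,m)/a\big).$$
This function is increasing in both arguments and homogeneous of degree one. For integers, $\log\binom{n+m}n\le3\Phi(n,m)$.

Let $n$ and $m$ exceed a sufficiently large absolute constant. If $m<8^4n$, use the copying source with $r=\lfloor a/12\rfloor$ and $t=\lfloor\log_4(n/(3r))\rfloor$. If $m\ge8^4n$, use the sampling source with $r=\lfloor n/5\rfloor$ and $t=\lfloor\log_8(m/n)\rfloor\ge4$. In the latter case $L/m\le t8^{-t}\le2^{-t}/41$. In both cases $rt\ge c\,\Phi(n,m)$.

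By (26) and (27), there is thus an absolute constant $c_1>0$ and a binary source with at most $n$ states such that
$$L\ge c_1\min(n,m),\qquad\text{and}\qquad D\le L/m\ \text{ implies }\ \log k\ge c_1\Phi(n,m). \tag{28}$$

*General alphabets.* Now let $m=\lceil\min(n,\log\sigma)/\varepsilon\rceil$. Let $n$ exceed a large absolute constant, and let $\varepsilon$ be below a small one. We claim that
$$\log K(n,\sigma,\varepsilon)\ge c\,\Phi(n,m). \tag{29}$$
For $\sigma\in\{2,3\}$ this follows from (28) with parameters $n$ and $1/\varepsilon$. For $\sigma\ge4$, put
$$\nu=\big\lfloor\min\big(\log_2\sigma-1,\ c_1(n-1)/2\big)\big\rfloor\ge1,\qquad m'=\nu/(3\varepsilon).$$
Then $m'\ge cm$ and $\nu\le\frac12c_1\min(n-1,m')$. Take the source of (28) with parameters $n-1$ and $m'$. It has $L\ge\nu$.

Group its output into symbols of $\nu$ bits, allowing a shorter last symbol. This needs at most $\sigma$ symbols and one extra state. The new expected length is at most $L/\nu+2\le3L/\nu$.

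A deterministic approximation of the new source, with $k$ states and distance at most $\varepsilon$ per symbol, thus has $D\le L/m'$. By storing an incomplete group and normalizing, it becomes a binary deterministic PFA with at most $k2^\nu$ states and no larger distance. So (28) gives
$$\log k\ge c_1\Phi(n-1,m')-\nu\log2\ge\tfrac12c_1\Phi(n-1,m'),$$
which proves (29).

For the finitely many remaining $n\ge2$ we have $\Phi(n,m)\le C\log(1/\varepsilon)$. In these cases (29) follows from (23), for sufficiently small $\varepsilon$.

## 8 Size of deterministic approximations

The upper bounds (5) and (19), together with the lower bounds (22), (23) and (24), give the main result.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $n\ge3$ and $0<\varepsilon\le1/2$,*
$$(c/\varepsilon)^{(n-1)/2}\ \le\ K(n,\infty,\varepsilon)\ \le\ (C/\varepsilon)^{(n-1)/2}\log^3(1/\varepsilon).$$
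*For two states, $c/\varepsilon\le K(2,\sigma,\varepsilon)\le C/\varepsilon$ for every $\sigma\ge1$. For every fixed $n\ge2$ and $2\le\sigma\le\infty$,*
$$\lim_{\varepsilon\to0}\frac{\log K(n,\sigma,\varepsilon)}{\log(1/\varepsilon)}=\max\Big(1,\frac{n-1}2\Big).$$

Equivalently, for fixed $n\ge2$ and at least two symbols, the worst-case distance per symbol from an $n$-state PFA to the best deterministic PFA with $k$ states is $k^{-\min(1,\,2/(n-1))+o(1)}$.

From (4) and (29) we obtain the joint dependence on all three parameters.

**Theorem 2.** *There are absolute constants $c,\varepsilon_0>0$ such that, for $n\ge2$, $\sigma\ge2$ and $0<\varepsilon\le\varepsilon_0$,*
$$\binom{n+m}n^{c}\ \le\ K(n,\sigma,\varepsilon)\ \le\ 4\binom{n+m}n^2,\qquad m=\Big\lceil\frac{\min(n,\log\sigma)}\varepsilon\Big\rceil .$$

Lastly, suppose that we demand $q(w)\ge e^{-\varepsilon(|w|+1)}p(w)$ for every string $w$. Then $\|p-q\|_1\le2\varepsilon L$. Applying (21) with $\delta=65\varepsilon$ gives a lower bound that matches (5).

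**Theorem 3.** *Let $n\ge2$ and $0<\varepsilon\le1/2$. Over unrestricted alphabets, the worst-case number of deterministic states needed to guarantee $q(w)\ge e^{-\varepsilon(|w|+1)}p(w)$ for all $w$ lies between $(c/\varepsilon)^{n-1}$ and $(C/\varepsilon)^{n-1}$.*

For $n\ge3$, no construction with this guarantee can therefore attain the exponent of Theorem 1. The construction of Section 6 attains it by letting errors on different strings cancel.

## 9 Conclusions

We have determined, for every $n\ge2$ and every alphabet of at least two symbols, the exponent that governs approximate determinization of $n$-state PFAs in KL distance per symbol. The upper bound is independent of the transition probabilities, the expected string length and the alphabet. Since the resulting automata are deterministic, their cross-entropy can be evaluated by the method of Nederhof and Satta (2004).

We have not determined whether any logarithmic factor is needed in Theorem 1, nor the best constant in the exponent of Theorem 2. Our bounds concern finite-state sources. The corresponding rates for self-embedding probabilistic context-free grammars are not covered.

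## References

A. Ambainis, A. Nayak, A. Ta-Shma and U. Vazirani. 2002. Dense quantum coding and quantum finite automata. *Journal of the ACM*, 49(4).

X. Boyen and D. Koller. 1998. Tractable inference for complex stochastic processes. In *Proceedings of UAI*.

C. Cortes, M. Mohri, A. Rastogi and M. Riley. 2008. On the computation of the relative entropy of probabilistic automata. *International Journal of Foundations of Computer Science*, 19(1).

T. M. Cover and J. A. Thomas. 2006. *Elements of Information Theory*, second edition. Wiley.

R. M. Dudley. 1974. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10.

D. E. Knuth and A. C. Yao. 1976. The complexity of nonuniform random number generation. In *Algorithms and Complexity*. Academic Press.

F. T. Leighton and R. L. Rivest. 1986. Estimating a probability using finite memory. *IEEE Transactions on Information Theory*, 32(6).

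S. E. Marzen and J. P. Crutchfield. 2017. Nearly maximally predictive features and their dimensions. *Physical Review E*, 95.

M. Mohri. 1997. Finite-state transducers in language and speech processing. *Computational Linguistics*, 23(2).

M.-J. Nederhof and G. Satta. 2004. Kullback-Leibler distance between probabilistic context-free grammars and probabilistic finite automata. In *Proceedings of COLING*.

M. O. Rabin. 1963. Probabilistic automata. *Information and Control*, 6.

C. A. Rogers and G. C. Shephard. 1957. The difference body of a convex body. *Archiv der Mathematik*, 8.

V. Sharan, S. Kakade, P. Liang and G. Valiant. 2018. Prediction with a short memory. In *Proceedings of STOC*.

R. M. Starr. 1969. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37(1).

A. T. Suresh, B. Roark, M. Riley and V. Schogol. 2021. Approximating probabilistic models as weighted finite automata. *Computational Linguistics*, 47(2). arXiv:1905.08701.

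N. F. Travers. 2014. Exponential bounds for convergence of entropy rate approximations in hidden Markov models satisfying a path-mergeability condition. *Stochastic Processes and their Applications*, 124. arXiv:1211.6181.
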